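\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\wb}{\bar w}
\newcommand{\wt}{\tilde w}
\newcommand{\bl}{\boldsymbol\lambda}

\title{Unbiased Feature Selection in a Constant Number of Convex Stages\\ for Almost Every Support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the restricted isometry property (RIP), multi-stage convex relaxation recovers $k$ relevant features out of $p$ at the optimal signal strength $\sigma\sqrt{\ln p/n}$ after $O(\ln k)$ convex programs. We add one small convex program to each stage. The resulting procedure keeps this guarantee for every signal, and it is much faster on almost every support. For each fixed RIP design and randomly located coefficients with arbitrary signs, $O(1+\ln k/\ln(p/k))$ stages suffice. This is a constant when $k\le p^{1-c}$. When $k^2=o(p)$, the Lasso followed by one convex program already returns the oracle estimator. No coherence or irrepresentable condition is used. Explicit designs show that both the stage count and the threshold $k^2\asymp p$ have the correct order for the procedure.
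\end{abstract}

\section{Introduction}

Let $X$ be a fixed $n\times p$ design matrix, and suppose that we observe
\[
y=X\wb+\epsilon ,
\]
where the noise $\epsilon$ has independent sub-Gaussian entries of scale $\sigma$. Write $\supp(w)=\{j:w_j\ne0\}$ and $\|w\|_0=|\supp(w)|$, and assume $\|\wb\|_0\le k$. The feature selection problem is to recover $F=\supp(\wb)$. In general this requires nonzero coefficients of order at least $\sigma\sqrt{\ln p/n}$. Following \cite{MCP}, we call a method unbiased if it succeeds at this level.

T.~Zhang \cite{Zhang11} proved that multi-stage convex relaxation, which solves a sequence of reweighted Lasso problems, is unbiased under a sparse eigenvalue condition of RIP type. His theorem uses $O(\ln k)$ stages. Related and later analyses cover other losses and inexact solutions \cite{HuangZhang,ILAMM,PSZ}, restricted eigenvalue conditions \cite{FengZhang}, and thresholding iterations \cite{Ndaoud}. These iterative guarantees rest on reducing an error by a constant factor at each step, so the number of steps grows with the size of the problem.

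Guarantees for a fixed number of convex programs have needed more. The one-step method of \cite{ZouLi,FXZ} requires an initial estimate that is accurate in every coordinate. Under RIP, with the Lasso as initial estimate, this costs a factor $\sqrt k$ in signal strength. The two-step method of \cite{WKL} avoids this factor if the sparse Gram submatrices and their inverses have bounded $\ell_1$ operator norms, which RIP does not imply.

Randomness has also been used. Cand\`es and Plan \cite{CP} show that the Lasso itself succeeds for random supports with random signs. They assume coherence $O(1/\ln p)$ and a bound on the operator norm of the whole design. The results of \cite{BCJ} allow arbitrary signs, again under coherence conditions. For designs with independent entries, \cite{CLTZ} obtains coordinatewise error bounds from a warm start, one thresholding step and a refit, each on fresh samples. None of these results covers a general RIP design.

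This paper shows that RIP alone permits unbiased selection in a constant number of stages on almost every support. Our main theorem contains the guarantee of \cite{Zhang11}, up to numerical constants, for a procedure with one additional convex step per stage. When the locations of the nonzero coefficients are random, it improves the number of stages from
\[
O(\ln k)\qquad\text{to}\qquad O\Big(1+\frac{\ln k}{\ln (p/k)}\Big).
\]
The improvement is an average-case one. For a worst-case support our bound remains $O(\ln k)$.

\section{Multi-Stage Convex Relaxation with a Box Step}

We work with the objective
\[
\Phi(w)=\frac1{2n}\|Xw-y\|_2^2+\lambda\sum_{j=1}^p g(|w_j|),
\qquad g(0)=0,\quad g'(x)=\min\{1,(2-x/\theta)_+\},
\]
where $\lambda,\theta>0$. The function $g$ is the capped-$L_1$ penalty of \cite{Zhang11} averaged over caps in $[\theta,2\theta]$. It has the shape of the SCAD penalty \cite{FanLi}.

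Let $A=X^\top X/n$. The function
\[
\varphi(x)=\lambda g(|x|)+\lambda x^2/(2\theta)
\]
is convex. Hence $\Phi$ is strongly convex on the vectors supported in a set $S$ whenever the smallest eigenvalue of $A_{S,S}$ exceeds $\lambda/\theta$. This is the sparse convexity of \cite{MCP}. The procedure in Figure~\ref{fig:alg} uses it to minimize $\Phi$ exactly over a box around each reweighted Lasso solution.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.93\linewidth}
Start from $v^{(0)}=0$. In stage $\ell=1,2,\ldots$, put $\lambda_j^{(\ell-1)}=\lambda g'(|v_j^{(\ell-1)}|)$ and compute
\begin{align}
u^{(\ell)}&\in\arg\min_{w\in\R^p}\Big[\frac1{2n}\|Xw-y\|_2^2+\sum_{j=1}^p\lambda_j^{(\ell-1)}|w_j|\Big],\label{eq:lasso}\\
v^{(\ell)}&=\arg\min\big\{\Phi(w):\ |w_j|\le 2|u_j^{(\ell)}|\text{ for all }j\big\}.\label{eq:box}
\end{align}
If $A_{S,S}$, with $S=\supp(u^{(\ell)})$, has an eigenvalue at most $\lambda/\theta$, skip (\ref{eq:box}) and put $v^{(\ell)}=u^{(\ell)}$.
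\end{minipage}}
\caption{Multi-stage convex relaxation with a box step}
\label{fig:alg}
\end{figure}

Step (\ref{eq:lasso}) is the usual relaxation \cite{ZouLi,Zhang11}, and $u^{(1)}$ is the Lasso. Step (\ref{eq:box}) is a strongly convex piecewise quadratic program in the selected variables only. On the high-probability event used in our analysis it is never skipped. Fitting a concave penalty after screening goes back at least to \cite{FanLv}, and the box resembles the garrote \cite{Breiman}. We use a box, instead of only restricting the support, because it makes $v^{(\ell)}$ a Lipschitz function of $u^{(\ell)}$.

\section{Theoretical Analysis}

The noise model and the sparse eigenvalues are those of \cite{Zhang11}.

\begin{assumption}\label{as:noise}
The variables $\epsilon_1,\ldots,\epsilon_n$ are independent, and $\E e^{x\epsilon_i}\le e^{\sigma^2x^2/2}$ for all $x\in\R$. If $\wb$ is random, it is independent of $\epsilon$.
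\end{assumption}

\begin{definition}
For real $m\ge1$, let $\rho_-(m)$ and $\rho_+(m)$ be the minimum and the maximum of $w^\top Aw$ over unit vectors with $\|w\|_0\le m$.
\end{definition}

The next definition measures how unpredictable the support is. If $w_j\ne0$, a \emph{$j$-neighbor} of $w$ is a vector obtained in one of three ways: leave $w$ unchanged, set $w_j$ to zero, or exchange $w_j$ with a zero entry.

\begin{definition}\label{def:diffuse}
Let $R\ge1$. A random vector $\wb$ is \emph{$R$-diffuse} if there are random vectors $\wb^{[1]},\ldots,\wb^{[p]}$, defined jointly with $\wb$, such that $\wb^{[j]}$ is a $j$-neighbor of $\wb$ whenever $\wb_j\ne0$, and
\begin{equation}\label{eq:diffuse}
\E\big[\mathbf 1(\wb_j\ne0)\,f(\wb^{[j]})\big]\le R^{-1}\,\E f(\wb)
\end{equation}
for every $j$ and every measurable $f\ge0$.
\end{definition}

Here are the main examples.
\begin{enumerate}
\item[(a)] Every signal, including a deterministic one, is $1$-diffuse. Take $\wb^{[j]}=\wb$.

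\item[(b)] A uniformly random permutation of any fixed vector with $k'\le k\le p/2$ nonzero entries is $R$-diffuse with $R=(p-k)/k$. To see this, exchange $\wb_j$ with a uniformly chosen zero entry. Given $\wb_j\neq0$, the result is uniform over the arrangements with a zero at $j$. The left side of (\ref{eq:diffuse}) therefore equals $\frac{k'}{p}\E[f(\wb)\mid \wb_j=0]\le\frac{k'}{p-k'}\E f(\wb)$.

\item[(c)] If $P(\wb_j\ne0\mid \wb_i,\,i\ne j)\le1/(1+R)$ for all $j$, then $\wb$ is $R$-diffuse. Set $\wb_j$ to zero and condition on the other entries. This covers independent entries with feature-specific distributions, conditioned on $\|\wb\|_0\le k$.
\end{enumerate}

We can now state the main result. Let $\wt$ be the oracle estimator, that is, the least squares fit on the true feature set $F$. We say that \emph{stage $\ell$ succeeds} if $v^{(\ell)}=\wt$ and $\supp(v^{(\ell)})=F$.

\begin{theorem}\label{thm:main}
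Let Assumption~\ref{as:noise} hold, let $k,s\ge1$ be integers, and let $\eta\in(0,1)$. Put
\[
\rho=\rho_-(1.5k+s),\qquad \kappa=\rho_+(1.5k+s)/\rho ,
\]
and assume that $\rho>0$ and $\rho_+(s)/\rho\le1+2s/(3k)$. Take
\[
\lambda\ge6\sigma\sqrt{2\rho_+(1)\ln(6pk^2/\eta)/n},\qquad \theta\ge36\lambda/\rho .
\]
Suppose that $\|\wb\|_0\le k$ and $\min_{j\in F}|\wb_j|\ge3\theta$.
\begin{enumerate}
\item[(i)] For every such $\wb$, stage $\ell\ge1$ succeeds with probability at least $1-\eta$ if
\[
\ell\ge\frac{0.5\ln k}{\ln(\rho\theta/(1.5\lambda))}.
\]
\item[(ii)] If $\wb$ is $R$-diffuse, the first stage succeeds with probability at least
\[
1-\eta-\frac kR\Big(\frac{2\lambda}{\rho\theta}\Big)^2 .
\]
\item[(iii)] If $\wb$ is $R$-diffuse and $\theta\ge36\sqrt\kappa\,\lambda/\rho$, stage $\ell\ge1$ succeeds with probability at least
\[
1-\eta-k\Big[\frac\kappa R\Big(\frac{2\lambda}{\rho\theta}\Big)^2\Big]^{\ell}.
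\]
\end{enumerate}
\end{theorem}

The eigenvalue condition is implied by the one in \cite[Theorem~1]{Zhang11}, which has $\rho_-(1.5k+2s)$ in place of $\rho$. It holds, with $s=\lceil1.5k\rceil$ and $\kappa\le2$, when the restricted isometry constant of order $3k$ is at most $1/3$. In (i) and (ii), the requirements on $\lambda$, $\theta$ and the signal are those of \cite{Zhang11} with larger numerical constants. Part (iii) needs a further factor $\sqrt\kappa$, which is a constant under RIP. All three parts thus apply at signal strength $O(\sigma\sqrt{\ln(p/\eta)/n})$ under RIP.

Part (i) recovers the known stage count. The new feature of (ii) and (iii) is the factor $1/R$ gained at every stage. The procedure does not need to know $R$.

\begin{corollary}\label{cor:main}
Let $\wb$ be a uniformly random permutation of a fixed vector, let $k\le p/2$, and assume the conditions on $X,\epsilon,\lambda,\theta$ and $\wb$ in Theorem~\ref{thm:main}, with $\theta\ge36\sqrt\kappa\,\lambda/\rho$. Then stage $\ell$ succeeds with probability at least $1-2\eta$ whenever
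\[
\ell\ge\frac{\ln(k/\eta)}{\ln(162\,p/k)} .
\]
In particular, one stage suffices if $k^2\le\eta p$. If $k\le p^{1-c}$ and $\eta=1/p$, then $\lceil2/c\rceil$ stages suffice.
\end{corollary}

\begin{proof}
By example (b) we may take $R=p/(2k)$. The bracket in (iii) is then at most $k/(162p)$.
\end{proof}

The signs in Corollary~\ref{cor:main} are arbitrary, and the magnitudes are only bounded from below. The procedure treats all columns alike, so the corollary also holds for \emph{every} fixed signal when the columns of an RIP matrix are randomly permuted. Since $\supp(v^{(1)})\subset\supp(u^{(1)})$, it also gives a statement about the Lasso. If $k^2=o(p)$, then on almost every support the Lasso retains all relevant features at the optimal signal strength.

The proof is based on the following observation. The bias of the Lasso can be $\sqrt k\,\lambda$ in individual coordinates, but it exceeds $\theta$ in only $O(k)$ of the $p$ coordinates. A relevant feature is lost only if it lies in this exceptional set. We show that moving one coefficient changes the estimation error very little, so the exceptional set hardly depends on where that coefficient is placed. A randomly placed coefficient is therefore lost with probability $O(k/p)$. The irrelevant features in the exceptional set do not benefit from this argument. They are handled by the box step, whose error depends only on the relevant features that were lost.

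\section{Two Illustrative Designs}\label{sec:designs}

The next result shows that Theorem~\ref{thm:main} describes the procedure accurately. It uses $\epsilon=0$, which satisfies Assumption~\ref{as:noise} for every $\sigma$. We say that a vector $u$ is \emph{misordered} if $|u_i|>|u_j|$ for some $i\notin F$ and $j\in F$. No thresholding of a misordered vector recovers $F$.

\begin{theorem}\label{thm:lower}
Let $\gamma=\theta/\lambda\ge50$, $n=p\ge2k$ and $\epsilon=0$. Let $F$ be a uniformly random set of size $k$, and let $\wb=3\theta\mathbf 1_F$. For each statement below there is a design that satisfies it, together with the eigenvalue condition of Theorem~\ref{thm:main} for $s=k$ and the inequality $\theta\ge36\sqrt\kappa\,\lambda/\rho$.
\begin{enumerate}
\item[(i)] If $k\ge10^5\gamma^2$, then $F\not\subset\supp(u^{(1)})$ with probability at least $1-\exp(-k^2/(2\cdot10^4\gamma^2p))$. Moreover, $u^{(1)}$ is misordered with probability at least $1-k/p$.
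\item[(ii)] With probability at least $0.95$, the vector $u^{(\ell)}$ is misordered and $v^{(\ell)}\ne\wt$ for all
\[
1\le\ell\le L=\Big\lfloor\frac{\ln(k/20000)}{\ln\lceil(300\gamma p/k)^2\rceil}\Big\rfloor .
\]
\end{enumerate}
\end{theorem}

Part (i) matches the term of order $k^2/(\gamma^2p)$ in Theorem~\ref{thm:main}(ii). It also shows that the second convex program cannot be replaced by thresholding, however large $p$ is. Part (ii) matches the order $\ln k/\ln(p/k)$ in Corollary~\ref{cor:main} for fixed $\gamma$ and $\eta$.

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:lower}}

As in \cite{Zhang11}, we compare the iterates with $\wt$. The new step is to compare two runs of the whole procedure, on neighboring signals with the same noise. This is in the spirit of replace-one stability \cite{BE} and of leave-one-out analyses of the Lasso for random designs \cite{JM}. Here the design is fixed, and we resample the location of a coefficient.

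\subsection{Auxiliary lemmas}

The common hypotheses of Theorem~\ref{thm:main} are in force throughout. We write $\|\cdot\|$ for the Euclidean norm, and $w_S$ for $w$ with its entries outside $S$ set to zero. Put
\[
D=1.5k+s,\qquad a=\frac{\lambda}{\rho\theta}\le\frac1{36},\qquad \alpha=a\sqrt\kappa,\qquad t(w)=\frac1nX^\top(y-Xw).
\]
A \emph{signal} is a vector with at most $k$ nonzero entries, each of magnitude at least $3\theta$. Neighbors of signals are signals. Given $\epsilon$, we call a signal $\wb$ \emph{good} if
\[
\|t(\wt)\|_\infty\le\lambda/6\qquad\text{and}\qquad\|\wt-\wb\|_\infty\le\lambda/(6\rho)=a\theta/6 .
\]
The first lemma is the standard noise bound; compare \cite[Lemma~3]{Zhang11}.

\begin{lemma}\label{lem:noise}
Each fixed signal is good with probability at least $1-\eta/(3k^2)$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the projection onto the span of the columns in $F$. Then $t_j(\wt)=X_j^\top(I-\Pi)\epsilon/n$. This vanishes for $j\in F$. For $j\notin F$ it is a linear form in $\epsilon$ whose coefficient vector has squared norm at most $\rho_+(1)/n$. For $j\in F$, the variable $\rho(\wt_j-\wb_j)$ is a linear form with squared coefficient norm $\rho^2(A_{F,F}^{-1})_{jj}/n\le\rho_+(1)/n$. Each of these $p$ forms exceeds $\lambda/6$ in magnitude with probability at most $2\exp(-n\lambda^2/(72\sigma^2\rho_+(1)))\le\eta/(3pk^2)$.
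\end{proof}

For a good signal we have $|\wt_j|>2\theta$ on $F$, so $\supp(\wt)=F$. The oracle weights $\tilde\lambda_j=\lambda g'(|\wt_j|)$ equal $0$ on $F$ and $\lambda$ elsewhere. Since $t_F(\wt)=0$ and $\|t(\wt)\|_\infty\le\lambda$, the vector $\wt$ solves (\ref{eq:lasso}) with these weights, and it is a stationary point of $\Phi$. On any $D$ or fewer coordinates, $\Phi$ is strongly convex with modulus $\rho-\lambda/\theta=(1-a)\rho$. Hence
\begin{equation}\label{eq:growth}
\Phi(w)-\Phi(\wt)\ge\tfrac12(1-a)\rho\|w-\wt\|^2\qquad\text{if }|\supp(w)\cup F|\le D .
\end{equation}

The next lemma is a model size bound of the kind introduced in \cite{ZhangHuang}.

\begin{lemma}\label{lem:sparse}
Let $\wb$ be good. Suppose that the weights $\lambda_j\in[0,\lambda]$ equal $\lambda$ outside a set $H\supset F$ with $|H|\le1.5k$. Then (\ref{eq:lasso}) has a unique solution, and this solution has at most $(s-1)/2$ nonzero entries outside $H$.
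\end{lemma}

\begin{proof}
Let $T\subset H^c$ with $|T|\le s$. Suppose that $u$ minimizes (\ref{eq:lasso}) over the vectors supported in $H\cup T$, and that $|t_j(u)|=\lambda$ on $T$. We claim that $|T|\le0.49s$.

Put $h=u-\wt$ and $q=Ah=t(\wt)-t(u)$. The optimality conditions give $|q_j|\le7\lambda/6$ on $H$. On $T$ they give $|q_j|\ge5\lambda/6$ and $q_jh_j\le0$. The matrix $N=A-\rho I$ is positive semidefinite on the coordinates $H\cup T$, and
\begin{gather*}
\|q_T\|^2\le q_T^\top Nh,\qquad q_T^\top Nq_T\le(\rho_+(s)-\rho)\|q_T\|^2,\\
h^\top Nh\le q_H^\top h-\rho\|h\|^2\le\|q_H\|^2/(4\rho).
\end{gather*}
The Cauchy--Schwarz inequality for $N$ now yields
\[
\frac{25}{36}\lambda^2|T|\le\|q_T\|^2\le\frac{\rho_+(s)-\rho}{4\rho}\|q_H\|^2\le\frac{s}{6k}\cdot1.5k\cdot\frac{49}{36}\lambda^2 ,
\]
which proves the claim.

Let $u$ minimize (\ref{eq:lasso}) over the vectors with at most $s$ nonzero entries outside $H$. Such a minimizer exists because $\rho>0$. By the claim, $u$ has fewer than $s$ such entries. We may therefore vary any single coordinate of $u$ within this family. Thus $u$ satisfies all the optimality conditions and is a global solution.

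Let $E=\{j\notin H:|t_j(u)|=\lambda\}$. If $|E|>0.49s$, choose $T$ of size $\lfloor0.49s\rfloor+1\le s$ with $\supp(u)\setminus H\subset T\subset E$. This contradicts the claim. Hence $|E|\le\lfloor0.49s\rfloor\le(s-1)/2$. All solutions have the same fitted vector, so all are supported in $H\cup E$. The columns in this set are linearly independent, which gives uniqueness.
\end{proof}

In the next two lemmas, $\wb$ and $\wb'$ are signals observed with the same noise, and $z=\wb-\wb'$. Primes mark the quantities that belong to $y'=X\wb'+\epsilon$. We write $\bl$ for a vector of weights.

\begin{lemma}\label{lem:lasso}
Let $u$ and $u'$ solve (\ref{eq:lasso}) for $y$ and $y'$, with weights $\bl,\bl'\in[0,\lambda]^p$. If $\Delta=(u-\wb)-(u'-\wb')$ satisfies $\|\Delta\|_0\le D$, then
\[
\rho\|\Delta\|\le\|\bl-\bl'\|+2\lambda\sqrt{\|z\|_0}.
\]
\end{lemma}

\begin{proof}
Let $t=t(u)$ and $t'=t'(u')$, so that $A\Delta=t'-t$. If $z_j=0$, then $\Delta_j=u_j-u_j'$, and monotonicity of the subdifferential of $|\cdot|$ gives $(t_j'-t_j)\Delta_j\le|\lambda_j-\lambda_j'||\Delta_j|$. If $z_j\ne0$, we use $|t_j'-t_j|\le2\lambda$. Sum over $j$ and apply $\rho\|\Delta\|^2\le\Delta^\top A\Delta$.
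\end{proof}

Given $b\in[0,\infty)^p$, we call $v$ \emph{stationary in the box $b$} if, for all $j$, we have $|v_j|\le b_j$ and
\[
t_j(v)=\zeta_j+\nu_j,\qquad \zeta_j\in\partial\varphi(v_j)-\lambda v_j/\theta ,
\]
where $\nu_j>0$ only if $v_j=b_j$, and $\nu_j<0$ only if $v_j=-b_j$. For $b=2|u^{(\ell)}|$ these are the optimality conditions of (\ref{eq:box}).

\begin{lemma}\label{lem:box}
Let $v$ and $v'$ be stationary for $y$ and $y'$ in the boxes $b$ and $b'$. If $v$, $v'$ and $z$ are supported in a common set of size at most $D$, then
\[
\|v-v'\|\le1.5\sqrt\kappa\,\big(\|z\|+\|b-b'\|\big).
\]
\end{lemma}

\begin{proof}
Let $d=v-v'$, $t=t(v)$ and $t'=t'(v')$. We first show that each $j$ satisfies
\begin{equation}\label{eq:alt}
(t_j-t_j')d_j\ge-(\lambda/\theta)d_j^2\qquad\text{or}\qquad|d_j|\le|b_j-b_j'| .
\end{equation}
By symmetry we may assume $d_j>0$. If $\nu_j\ge\nu_j'$, the first inequality follows from the convexity of $\varphi$. Otherwise $\nu_j<0$ or $\nu_j'>0$. In the former case $v_j=-b_j$, so $d_j\le b_j'-b_j$. In the latter case $v_j'=b_j'$, so $d_j\le b_j-b_j'$.

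Write $d=f+e$, where $f$ is the restriction of $d$ to the coordinates that satisfy the first inequality in (\ref{eq:alt}). Then $\|e\|\le\|b-b'\|$. Since $t-t'=A(z-e-f)$,
\[
f^\top A(z-e-f)\ge-a\rho\|f\|^2\ge-af^\top Af .
\]
By Cauchy--Schwarz, $(1-a)(f^\top Af)^{1/2}\le\sqrt{\kappa\rho}\,\|z-e\|$. Hence $\|f\|\le\sqrt\kappa(\|z\|+\|e\|)/(1-a)$. The lemma follows from $\|d\|^2=\|e\|^2+\|f\|^2$, $\kappa\ge1$ and $1+(1-a)^{-2}\le2.25$.
\end{proof}

We now follow a single run. Define
\[
d_\ell=\|\bl^{(\ell)}-\tilde\bl\|/\rho,\qquad m_j^{(\ell)}=\big(|\wt_j|-2|u_j^{(\ell)}|\big)_+ .
\]
The vector $m^{(\ell)}$ measures how far $\wt$ lies outside the box. It is supported in $F$, and it satisfies $m_j^{(\ell)}\le|u_j^{(\ell)}-\wt_j|$.

\begin{lemma}\label{lem:run}
Let $\wb$ be good. For every $\ell\ge1$, the solution $u^{(\ell)}$ is unique and has at most $k/4+(s-1)/2$ nonzero entries outside $F$, and the box step is not skipped. Moreover,
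\begin{align}
\|u^{(\ell)}-\wt\|&\le d_{\ell-1}\le(1.5a)^{\ell-1}a\theta\sqrt k,\label{eq:geo}\\
\|v^{(\ell)}-\wt\|&\le1.5\sqrt\kappa\,\|m^{(\ell)}\|,\label{eq:vm}\\
\|u^{(\ell+1)}-\wt\|&\le1.5\alpha\|m^{(\ell)}\|.\label{eq:um}
\end{align}
\end{lemma}

\begin{proof}
We use induction. The hypothesis at stage $\ell$ is that the bound on $d_{\ell-1}$ holds, and that $\lambda_j^{(\ell-1)}<\lambda$ for at most $k/4$ indices outside $F$. It holds for $\ell=1$, because $d_0\le\lambda\sqrt k/\rho=a\theta\sqrt k$.

Assume the hypothesis at stage $\ell$, and drop the superscripts. Lemma~\ref{lem:sparse} gives the uniqueness and sparsity of $u$. In particular $|\supp(u)\cup F|\le D$, so the box step is carried out. Lemma~\ref{lem:lasso}, with $z=0$ and $u'=\wt$, gives $\|u-\wt\|\le d_{\ell-1}$.

We use in turn the feasibility of $u$ in (\ref{eq:box}), the concavity of $g$, and the optimality of $u$ in (\ref{eq:lasso}):
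\begin{align*}
\Phi(v)-\Phi(\wt)&\le\Phi(u)-\Phi(\wt)\\
&\le\frac{\|Xu-y\|^2-\|X\wt-y\|^2}{2n}+\sum_j\tilde\lambda_j(|u_j|-|\wt_j|)\\
&\le\sum_j(\tilde\lambda_j-\lambda_j^{(\ell-1)})(|u_j|-|\wt_j|)\le\rho\,d_{\ell-1}^2 .
\end{align*}
By (\ref{eq:growth}), $\|v-\wt\|\le1.5d_{\ell-1}\le\theta\sqrt k/2$. So $|v_j|>\theta$ for at most $k/4$ indices outside $F$. Since $g'$ is $(1/\theta)$-Lipschitz, we also have $d_\ell\le a\|v-\wt\|\le1.5a\,d_{\ell-1}$. This completes the induction.

The vector $\wt$ is stationary in the box $b_j'=\max(2|u_j|,|\wt_j|)$, and $b'-2|u|=m$. Lemma~\ref{lem:box} with $z=0$ gives (\ref{eq:vm}). Finally, (\ref{eq:um}) follows from (\ref{eq:vm}) and $\|u^{(\ell+1)}-\wt\|\le d_\ell\le a\|v-\wt\|$.
\end{proof}

The last lemma is the key step. If feature $j$ is lost, then the run on a $j$-neighbor also has a large error at coordinate $j$, even though feature $j$ may be irrelevant in that run.

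\begin{lemma}\label{lem:key}
Let $j\in F$, let $\wb'$ be a $j$-neighbor of $\wb$, and suppose that both signals are good. Assume that $\ell=1$ or $\alpha\le1/36$. Then $x'=|u_j'^{(\ell)}-\wt_j'|$ satisfies
\[
m_j^{(\ell)}\le\tfrac43x',\qquad\text{and}\qquad x'\ge\theta/2\quad\text{if }m_j^{(\ell)}>0 .
\]
\end{lemma}

\begin{proof}
The vector $z$ has at most two nonzero entries, each of magnitude $|\wb_j|\ge3\theta$. Hence $\|z\|\le\sqrt2|\wb_j|$ and $2\lambda\sqrt{\|z\|_0}/\rho\le\frac23a\|z\|$. By Lemma~\ref{lem:run}, at each stage the two signals and the iterates of both runs are supported in a common set of size at most
\[
k+1+2\big(k/4+(s-1)/2\big)=D .
\]
So Lemmas~\ref{lem:lasso} and~\ref{lem:box} apply.

Let $\Delta_i=\|(u^{(i)}-\wb)-(u'^{(i)}-\wb')\|$. Then $\Delta_1\le\frac23a\|z\|\le\|z\|/6$. The boxes of the two runs at stage $i$ differ in norm by at most $2\|u^{(i)}-u'^{(i)}\|\le2\Delta_i+2\|z\|$. Therefore
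\[
\Delta_{i+1}\le a\|v^{(i)}-v'^{(i)}\|+\tfrac23a\|z\|\le\alpha\big(3\Delta_i+4.5\|z\|+\tfrac23\|z\|\big).
\]
If $\alpha\le1/36$ and $\Delta_i\le\|z\|/6$, this gives $\Delta_{i+1}\le\|z\|/6$. Under either assumption of the lemma we thus have $\Delta_\ell\le\|z\|/6$.

Put $x=|u_j^{(\ell)}-\wt_j|$. Both signals are good, and $a\theta/6\le|\wb_j|/648$. It follows that
\[
x-x'\le\frac{\sqrt2}6|\wb_j|+\frac{|\wb_j|}{324}\le0.24|\wb_j|\le\frac{|\wt_j|}4 .
\]
Suppose that $m_j^{(\ell)}>0$; otherwise there is nothing to prove. Then $m_j^{(\ell)}\le2x-|\wt_j|$ and $m_j^{(\ell)}\le|\wt_j|$. Twice the first inequality plus the second gives $3m_j^{(\ell)}\le4x-|\wt_j|\le4x'$. The first inequality also gives $x>|\wt_j|/2$, so $x'>|\wt_j|/4>\theta/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

By (\ref{eq:vm}), stage $\ell$ succeeds whenever $\wb$ is good and $m^{(\ell)}=0$.

For $\ell$ as in part (i) and a good signal, (\ref{eq:geo}) gives $\|u^{(\ell)}-\wt\|\le\theta$. Since $|\wt_j|>2\theta$ on $F$, this forces $m^{(\ell)}=0$. Part (i) now follows from Lemma~\ref{lem:noise}.

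For (ii) and (iii), realize $(\wb,\wb^{[1]},\ldots,\wb^{[p]})$ independently of $\epsilon$. Let $\mathcal B$ be the event that $\wb$, or some $\wb^{[j]}$ with $j\in F$, is not good. Conditioning on these at most $k+1$ signals, Lemma~\ref{lem:noise} gives
\[
P(\mathcal B)\le2\eta/(3k).
\]
For a signal $w$, run the procedure on $Xw+\epsilon$. Let $x_j^{(\ell)}(w)$ be the value of $|u_j^{(\ell)}-\wt_j|$ in this run if $w$ is good, and zero otherwise. Define
\[
U_\ell=\E\sum_{j=1}^px_j^{(\ell)}(\wb)^2,\qquad Z_\ell=\sum_{j\in F}x_j^{(\ell)}(\wb^{[j]})^2 .
\]
Apply (\ref{eq:diffuse}), conditionally on $\epsilon$, to $f=(x_j^{(\ell)})^2$, and sum over $j$. This gives
\begin{equation}\label{eq:gain}
\E Z_\ell\le U_\ell/R .
\end{equation}
Suppose that stage $\ell$ fails and $\mathcal B$ does not occur. Then some $m_j^{(\ell)}$ is positive, so $Z_\ell\ge\theta^2/4$ by Lemma~\ref{lem:key}. Markov's inequality yields
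\begin{equation}\label{eq:fail}
P(\text{stage $\ell$ fails})\le P(\mathcal B)+\frac{4U_\ell}{R\theta^2}.
\end{equation}
By (\ref{eq:geo}), $U_1\le a^2\theta^2k$. This proves (ii).

Now let $\alpha\le1/36$ and put $q=4\alpha^2/R\le1/324$. Outside $\mathcal B$, Lemma~\ref{lem:key} gives $\|m^{(\ell)}\|^2\le\frac{16}9Z_\ell$. If $\mathcal B$ occurs but $\wb$ is good, (\ref{eq:geo}) gives $\|m^{(\ell)}\|^2\le\alpha^2\theta^2k$. By (\ref{eq:um}) and (\ref{eq:gain}),
\[
U_{\ell+1}\le qU_\ell+2.25\,\alpha^4\theta^2k\,P(\mathcal B).
\]
Hence $U_\ell\le q^{\ell-1}\alpha^2\theta^2k+3\alpha^4\theta^2k\,P(\mathcal B)$. Substituting into (\ref{eq:fail}), we obtain
\[
P(\text{stage $\ell$ fails})\le kq^\ell+(1+12\alpha^4k)P(\mathcal B)\le kq^\ell+\eta .
\]
This proves (iii). \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Since $\epsilon=0$, we have $\wt=\wb$, and every signal is good.

\paragraph{Part (i).}
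Let $h=\lfloor k/(10^4\gamma^2)\rfloor-4\ge k/(2\cdot10^4\gamma^2)$ and $J=\{1,\ldots,h+1\}$. Define $c\in\R^p$ by $c_i=3\gamma/k$ for $i\le h$, $c_{h+1}=6\gamma/k$, and $c_i=0$ outside $J$. Take
\[
X=\sqrt n\,(I-c\,\mathbf 1_{J^c}^\top).
\]
If $\|w\|_0\le2.5k$, then $\|Xw/\sqrt n-w\|\le\|c\|\sqrt{2.5k}\,\|w\|\le0.05\|w\|$. Thus $\rho\ge0.9$ and $\kappa\le1.23$, and the required conditions hold.

Let $u=u^{(1)}$, $t=t(u)$ and $\Sigma=\sum_{j\notin J}(\wb_j-u_j)$. Direct calculation gives
\[
t_i=\wb_i-u_i-c_i\Sigma\quad(i\in J),\qquad t_j=\wb_j-u_j-c^\top t\quad(j\notin J).
\]
By the optimality conditions, $u_i$ and $u_j$ are obtained by soft thresholding $\wb_i-c_i\Sigma$ and $\wb_j-c^\top t$ at level $\lambda$. Also $|c^\top t|\le\lambda\|c\|_1\le3\lambda/(10^4\gamma)$. Hence $u_j=0$ outside $F\cup J$, and $\wb_j-u_j=\lambda+c^\top t$ on $F\setminus J$. Since $k-h-1\le|F\setminus J|\le k$, we get
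\[
\Big|\frac{\Sigma}{k\lambda}-1\Big|\le\frac4{10^4\gamma},\qquad\text{and so}\qquad\Big|\frac{3\gamma}k\Sigma-3\theta\Big|\le\frac\lambda{100}.
\]
Therefore $u_i=0$ for every $i\in F$ with $i\le h$. Such an $i$ exists with probability at least $1-e^{-hk/p}$. With probability $1-k/p$ we have $h+1\notin F$. In that case $|u_{h+1}|>5\theta$, while $|u_j|\le3\theta$ on $F$.

\paragraph{Part (ii).}
We may assume $L\ge1$. Put
\[
M=p/k,\qquad \Gamma=\lceil(300\gamma M)^2\rceil,\qquad \delta=3\gamma M/\sqrt\Gamma\le0.01 .
\]
Choose disjoint blocks $J_1,\ldots,J_{L+1}$ of sizes $p_i=\lceil10^4M\rceil\Gamma^{L+1-i}$. Their total size is at most $2\cdot10^4M\Gamma^L\le p$. Let $e_i=\mathbf 1_{J_i}/\sqrt{p_i}$, and take $X=\sqrt n\,A^{1/2}$, where
\[
A^{-1}=I+\delta\sum_{i=1}^L\big(e_ie_{i+1}^\top+e_{i+1}e_i^\top\big).
\]
The eigenvalues of $A^{-1}$ lie in $[0.98,1.02]$. So $\kappa\le1.05$, and the required conditions hold.

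The count $k_i=|F\cap J_i|$ has mean $p_i/M$ and variance at most $p_i/M$. By Chebyshev's inequality, with probability at least $1-\sum_i400M/p_i\ge0.95$,
\begin{equation}\label{eq:counts}
|Mk_i/p_i-1|\le0.05\qquad\text{for all }i .
\end{equation}
Fix such an $F$. Every block then contains both relevant and irrelevant features. We prove by induction on $\ell\le L$ that the weights $\bl^{(\ell-1)}$ vanish on $F\cap J_i$ for $i<\ell$ and equal $\lambda$ on $F\cap J_\ell$. This is true for $\ell=1$.

Assume it at stage $\ell$. Let $u=u^{(\ell)}$, $v=v^{(\ell)}$ and $t=t(u)$, so that $\|t\|_\infty\le\lambda$. Let $T_i=e_i^\top t$ and $\tau_i=T_i/\sqrt{p_i}$, with both set to zero for $i=0$ and $i=L+2$. Then $|\tau_i|\le\lambda$. From $u=\wb-A^{-1}t$ we obtain, for $j\in J_i$,
\begin{equation}\label{eq:field}
u_j=\wb_j-t_j-f_i,\qquad
f_i=\frac{\delta(T_{i-1}+T_{i+1})}{\sqrt{p_i}}=3\gamma M\tau_{i-1}+\frac{\delta^2}{3\gamma M}\tau_{i+1}.
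\end{equation}
Outside the blocks, $u_j=\wb_j-t_j$.

For $j\in J_i\setminus F$, the inequality $t_ju_j\ge0$ implies $|t_j|\le|f_i|$. For $i<\ell$ we also have $t_j=0$ on $F\cap J_i$, so $|T_i|\le\delta(|T_{i-1}|+|T_{i+1}|)$. Taking the maximum over $i<\ell$ shows that $|T_i|\le2\delta|T_\ell|$ for all such $i$. Consequently
\[
|f_i|\le2\delta\lambda\quad(i<\ell),\qquad |f_\ell|\le\delta^2\big(2|\tau_\ell|+\lambda/M\big)\le\lambda .
\]
Thus $u_j\ge3\theta-2\lambda\ge1.5\theta$ for every $j\in F$ outside $J_{\ell+1}\cup\cdots\cup J_{L+1}$. In particular $t_j=\lambda$ on $F\cap J_\ell$, so $|\tau_\ell-\lambda k_\ell/p_\ell|\le|f_\ell|$. With (\ref{eq:counts}), this gives
\[
|M\tau_\ell-\lambda|\le0.05\lambda+\delta^2(2M|\tau_\ell|+\lambda),\qquad\text{and hence}\qquad|M\tau_\ell-\lambda|\le0.06\lambda .
\]
By (\ref{eq:field}), $|f_{\ell+1}-3\theta|\le0.18\theta+\lambda$. Therefore
\[
|u_j-(\wb_j-3\theta)|\le\theta/2\qquad(j\in J_{\ell+1}).
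\]
In this block, relevant features have $|u_j|\le\theta/2$ and irrelevant features have $|u_j|\ge2.5\theta$. So $u$ is misordered. The box forces $|v_j|\le\theta$ on $F\cap J_{\ell+1}$. Hence $v\ne\wt$, and the next weights equal $\lambda$ on this set.

It remains to show that the next weights vanish on $F\cap J_i$ for $i\le\ell$. The vector $m^{(\ell)}$ is supported in $F\cap(J_{\ell+1}\cup\cdots\cup J_{L+1})$, and its entries are at most $3\theta$. By (\ref{eq:vm}) and (\ref{eq:counts}),
\[
\|v-\wb\|^2\le2.25\,\kappa\cdot9\theta^2\cdot2k_\ell/\Gamma<\theta^2k_\ell .
\]
Permutations of $F\cap J_i$ preserve $A$ and $\wb$, and all iterates are unique. So $v$ is constant on $F\cap J_i$. For $i\le\ell$ this set has at least $k_\ell$ elements, and therefore $v_j>2\theta$ on it. The next weights vanish there, which completes the induction. \qed

\section{Discussion}

For every RIP design, unbiased feature selection on almost every support needs only $O(1+\ln k/\ln(p/k))$ convex programs, and two programs suffice when $k^2=o(p)$. The same procedure retains the $O(\ln k)$ guarantee of \cite{Zhang11} for every support.

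Our bounds count convex programs, not arithmetic operations, and we have not optimized the constants. The lower bounds concern the procedure in Figure~\ref{fig:alg} and do not rule out other methods. We do not know whether the factor $\sqrt\kappa$ in Theorem~\ref{thm:main}(iii) can be removed, or how many stages the reweighted Lasso needs on random supports without the box step.

\end{document}
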